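# Model Rank Sets the Fitting Threshold of Matrix Factorization under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic estimate of Zhang et al. comes with a conjecture: a nonlinear model trained on $n$ samples tends to find an interpolant of model rank at most $n$. We prove a nearly exact form of it for rank-incremental training of $d\times d$ matrix factorizations, with $n\le cd^2/\log d$ Gaussian measurements and $d$ large. The following holds with high probability, for all labels at once. If the model rank $2kd-k^2$ of width $k$ exceeds $n$ by $C\sqrt{(n+d)\log d}$, then the loss has no spurious local minimum, and gradient flow interpolates from almost every initialization. Below model rank $n$, almost no label vector can be fitted, so the threshold is located within one unit of width. Training that raises the width one unit at a time therefore returns an interpolant of model rank at most $n+3d$. Its matrix rank is within one of the minimum for almost all labels, and within a constant factor for all labels. Entrywise sampling and the limit of isotropic small initialization are not covered.

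## 1 Introduction

Large nonlinear models can fit their training data in many ways, yet training often selects a simple fit. Zhang et al. [1] measure simplicity by the model rank, the dimension of the space of functions that a model can reach to first order. It determines the sample size needed for recovery in the linearized model [1, 2]. They conjecture that it also governs implicit bias: from $n$ samples, training tends to find an interpolant of model rank at most $n$. For matrix factorization, $2rd-r^2$ samples should give rank at most $r$. The proposed mechanism is that the model rank grows gradually during training, as in greedy low-rank learning [3] and the experiments of [4].

This mechanism requires training to succeed as soon as the model rank passes $n$. A mechanical linkage shows why a parameter count cannot guarantee this. A linkage with more joints than constraints can still jam, because its first-order motions degenerate in special positions. Local minima of positive loss are such positions, and we must rule out all of them.

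We do so for $d\times d$ matrix factorization with $n\le cd^2/\log d$ Gaussian measurements. With high probability, a surplus of $C\sqrt{(n+d)\log d}$ in model rank suffices for every label vector (Theorem 1). The required width is about $n/(2d)$, within one of the smallest width that can fit typical labels at all. For rank-incremental training, this gives the conjectured bound up to one unit of matrix rank (Theorem 2).

The landscape guarantees we know of are of two kinds. The first assumes nothing about the target and needs width of order $\sqrt n$. It covers Burer–Monteiro factorizations [5], quadratic networks [6] and linearized low-rank adaptation [7], after a generic perturbation of the objective. The order $\sqrt n$ is necessary for general semidefinite programs [8]. The second kind assumes a low-rank target and more samples than it has degrees of freedom [9, 10, 11]. Neither reaches the interpolation threshold. For $n$ proportional to $d$, our result replaces width $\sqrt d$ by a constant.

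The closest technique is that of Montanari and Subag [12]. They solve $D-O(\sqrt{D\log D})$ random polynomial equations in $D$ unknowns by following negative curvature inside the kernel of the Jacobian, and we take this idea from them. Their equations have independent coefficients on all monomials. Here the curvature is a Kronecker product with a possibly ill-conditioned factor, and the labels may depend on the measurements in any way.

Our results concern gradient flow at a fixed width, rank-incremental training, and the full-width model from a two-scale initialization. We do not prove that gradient flow from isotropic small initialization is rank-incremental.

## 2 Fitting threshold estimate

The model of width $k\le d$ is $W=AB$, with $\theta=(A,B)\in\mathbb R^{d\times k}\times\mathbb R^{k\times d}$. Its largest model rank is
$$R_k=2kd-k^2 .$$
This is the dimension of the manifold of rank-$k$ matrices. By [1], the optimistic sample size of a matrix $W$ is $R(W)=R_{\operatorname{rank}W}$.

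The inputs are matrices $X_1,\dots,X_n\in\mathbb R^{d\times d}$. We write
$$\mathcal X(W)=(\langle X_i,W\rangle)_{i=1}^n,\qquad \mathcal X^*\rho=\sum_i\rho_iX_i .$$
The inputs are *Gaussian* if all their entries are independent and standard normal. For labels $y\in\mathbb R^n$, gradient flow is $\dot\theta=-\nabla L_y(\theta)$, where
$$L_y(A,B)=\tfrac12\|\mathcal X(AB)-y\|^2 .$$
An *interpolant* is a matrix $W$ with $\mathcal X(W)=y$. Width $k$ is *benign for $y$* if every critical point of $L_y$ with positive semidefinite Hessian has zero loss. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

More generally, consider $\ell(\mathcal X(AB))$ for a $C^2$ function $\ell$. Its Hessian in the direction $(\dot A,\dot B)$ is
$$\nabla^2\ell\,[h,h]+2\langle G,\dot A\dot B\rangle,\qquad h=\mathcal X(\dot AB+A\dot B),\quad G=\mathcal X^*\nabla\ell. \tag{1}$$
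We will look for a direction with $h=0$ that makes the second term negative.

The implicit bias is studied for the following procedure.

**Rank-incremental training.** For $k=1,2,\dots$, run gradient flow at width $k$ from a random point whose law, given the earlier phases, has a density. Stop at the first $k$ for which the limit has zero loss, and return that limit.

One instance is the asymmetric form of greedy low-rank learning [3], with an arbitrarily small Gaussian perturbation at the start of each phase.

## 3 Fitting threshold in simple cases

Consider first the deep model $\sum_j a_j^{[1]}\cdots a_j^{[L]}x_j$ of [1]. Its tangent space at a point of model rank $R$ is spanned by $R$ coordinates. At a critical point, the residual is orthogonal to the corresponding $R$ columns of the data matrix. For almost all data, any $n$ columns span $\mathbb R^n$. Every critical point of positive loss therefore has $R<n$.

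For matrix factorization the tangent space moves with the parameters, and curvature is needed. A dimension count already comes within a factor of about two when $n\ll d^2$.

**Proposition 1.** *Let $n<d^2$. For almost all inputs, every width $k$ with $k(d-\sqrt n)\ge n$ is benign for all labels.*

*Proof.* Matrices of corank at least $j$ form a cone of codimension $j^2$. If $j^2\ge n$, a generic $n$-dimensional subspace meets this cone only at zero. So a nonzero residual gives $\operatorname{rank}G>d-\sqrt n$. The form $\langle G,\dot A\dot B\rangle$ is then negative definite on a subspace of dimension $k\operatorname{rank}G>n$. This subspace contains a nonzero direction with $h=0$, and (1) is negative there. ∎

Some assumption on the inputs is necessary. If the data are the $n=s^2$ entries of an invertible $s\times s$ block, every interpolant has $R(W)\ge d\sqrt n$.

## 4 Fitting threshold of matrix factorization models

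The factor two disappears for Gaussian inputs. The remaining proofs are in the Appendix.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$ and $1\le n\le cd^2/\log d$, and let the inputs be Gaussian. With probability at least $1-e^{-(n+d)}$, the statements below hold for every width $k\le d$ such that*
$$R_k\ \ge\ n+C\sqrt{(n+d)\log d}. \tag{2}$$

1. *For every $C^2$ function $\ell$, we have $\nabla\ell(\mathcal X(AB))=0$ wherever the Hessian (1) is positive semidefinite. In particular, $k$ is benign for all labels.*
2. *For every $y$, gradient flow converges to zero loss from almost every initialization.*
3. *For every $y$ and $\varepsilon\in(0,1)$, an explicit iteration finds $W$ of rank at most $k$ with $\|\mathcal X(W)-y\|\le\varepsilon\|y\|$ in $\lceil 8d^{22}\log(1/\varepsilon)\rceil$ steps. Each step solves a bounded number of linear systems and eigenproblems of size at most $d^2$, in exact arithmetic.*

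The constants are chosen so that the surplus in (2) is at most $d/4$. Let
$$r_n=\min\{k:R_k\ge n\}.$$
One more unit of width adds at least $d-1$ to $R_{r_n}$, so $k=r_n+1$ satisfies (2). The next result shows that the threshold cannot be lowered to $r_n$ in general.

**Proposition 2.** *Let $1\le k<d$.*

1. *If $R_k<n$, then for any inputs, almost every $y$ has no interpolant of rank at most $k$.*
2. *If $n\le R_k<n+k$ and the inputs are Gaussian, then almost surely there are labels for which the width-$k$ loss has a local minimum of positive loss.*

### 4.1 Implicit bias toward low model rank

Let $r(y)$ be the smallest rank of an interpolant of $y$.

**Theorem 2.** *Under the assumptions of Theorem 1, and after adjusting $c$ and $C$, the following holds with probability at least $1-Ce^{-c(n+d)}$. For every $y\ne0$, rank-incremental training almost surely returns an interpolant $W'$ such that:*

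1. *$\operatorname{rank}W'\le r_n+1$ and $R(W')\le n+3d$.*
2. *If $r(y)\le cn/d$, then $W'$ is the unique interpolant of minimum rank.*
3. *$\operatorname{rank}W'\le C\,r(y)$. For almost every $y$, $\operatorname{rank}W'\le r(y)+1$.*

Part 2 follows from known restricted isometry arguments [9, 10]. Parts 1 and 3 rest on Theorem 1.

At $n=2rd-r^2$ the conjecture predicts rank at most $r$, and part 1 gives $r+1$. Rank at most $r$ is guaranteed as soon as $n$ falls below $2rd-r^2$ by the surplus in (2). The last assertion of part 3 applies almost surely to any target observed with independent Gaussian noise.

### 4.2 Role of initialization

The same bias appears in a single run of the full-width model when the initialization has two well separated scales.

**Corollary 1.** *On the event of Theorem 2, fix $y\ne0$. Put $k=r(y)$ if $r(y)\le cn/d$, and $k=r_n+1$ otherwise. For almost every $(A_0,B_0)$ of width $k$ and every $(A_1,B_1)$ of width $d-k$, gradient flow from*
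$$A=(A_0,\ \varepsilon A_1),\qquad B=\begin{pmatrix}B_0\\ \varepsilon B_1\end{pmatrix}$$
*converges to an interpolant $W_\varepsilon$ for all small $\varepsilon$. As $\varepsilon\to0$, $W_\varepsilon$ tends to an interpolant of rank at most $k$.*

## 5 Conclusions and discussion

### 5.1 Effective size of the model

The model rank was introduced as a best-case sample size for recovery. For matrix factorization with $n\le cd^2/\log d$ Gaussian inputs, it also gives a worst-case guarantee for fitting. With high probability, gradient flow at width $k$ fits every label vector until $n$ comes within $C\sqrt{(n+d)\log d}$ of $R_k$. It fits almost none once $n>R_k$.

### 5.2 Remaining problems

The surplus needed for a benign landscape lies between $k$ and $C\sqrt{(n+d)\log d}$, and we do not know its order. Extending Theorem 2 to isotropic small initialization requires showing that the limiting trajectory gains rank one unit at a time and avoids strict saddles within each rank. Random entrywise sampling and neural networks need a further idea, because our proof uses the rotation invariance of the inputs.

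## Appendix A. Estimate of the curvature

### A.1 Two Gaussian estimates

The first estimate is a crude version of the singular value bounds in [13].

**Lemma 1.** *Let $Y$ be a standard Gaussian $u\times v$ matrix with $u\le v$ and $u\le d^2$. The probability that at least $j$ of its singular values are at most $d^{-2}$ is bounded by $d^{\,2j-j(v-u+j)}$.*

*Proof.* On this event, $\|Y^\top x\|\le d^{-2}\|x\|$ on a $j$-dimensional subspace of $\mathbb R^u$. In a basis matrix of this subspace, choose a set $I$ of $j$ rows with the largest absolute determinant. By Cramer's rule, the subspace has a basis that equals the identity on $I$ and has all entries in $[-1,1]$.

Each row of $Y$ indexed by $I$ is therefore within $d^{-2}\sqrt u\le d^{-1}$ of the span of the rows outside $I$. For fixed $I$, these $j$ distances are independent norms of standard Gaussian vectors in dimension $v-u+j$. Each is at most $d^{-1}$ with probability at most $d^{-(v-u+j)}$. There are at most $d^{2j}$ sets $I$. ∎

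The second estimate is uniform over the conditioning of $D$.

**Lemma 2.** *Let $m\ge16$. Let $D$ be a fixed $u\times m$ matrix with $D^\top D\succeq I$, and let $Y$ be standard Gaussian of the same size. Then*
$$\mathbb P(D^\top Y+Y^\top D\succeq-I)\le e^{-m^2/128}.$$

*Proof.* By polar decomposition and rotation invariance, we may replace the matrix by $S\Gamma+\Gamma^\top S$. Here $S=\operatorname{diag}(s_i)\succeq I$, and $\Gamma$ is a standard Gaussian $m\times m$ matrix. The event implies
$$S^{-1/2}(S\Gamma+\Gamma^\top S)S^{-1/2}\succeq-I .$$
The entries of the left side on and above the diagonal are independent centered Gaussians. Their variance is $4$ on the diagonal and $s_i/s_j+s_j/s_i\ge2$ above it. The left side thus has the law of $\Xi+\Theta$, where $\Xi=\Gamma+\Gamma^\top$ and $\Theta$ is an independent symmetric matrix with zero diagonal.

For fixed $\Theta$, put $\pi(\Theta)=\mathbb P(\Xi+\Theta\succeq-I)$. This is the convolution of two log-concave functions, so it is log-concave [14]. It is invariant under conjugation by diagonal sign matrices, and these conjugates of $\Theta$ average to zero. Hence $\pi(\Theta)\le\pi(0)$.

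Let $f(\Gamma)$ be the Frobenius norm of the negative part of $\Xi$. This is the distance from $\Xi$ to the positive semidefinite cone, so $f$ is $2$-Lipschitz. By symmetry,
$$\mathbb Ef\ge\tfrac12\mathbb E\|\Xi\|_F\ge\frac1{2m}\sum_{i,j}\mathbb E|\Xi_{ij}|\ge\frac m2 .$$
If $\Xi\succeq-I$, then $f\le\sqrt m\le m/4$. Gaussian concentration gives $\pi(0)\le e^{-(m/4)^2/8}$. ∎

### A.2 Negative curvature in the kernel of the Jacobian

Put
$$N=n+d,\qquad m=\lceil C_0\sqrt{N\log d}\rceil,\qquad p=2m,\qquad q=\Big\lfloor \frac{m}{10^4\log d}\Big\rfloor .$$
The absolute constant $C_0\ge1$ is fixed in Step 2. The surplus in (2) is taken to be $3C_0\sqrt{N\log d}\ge p$, or larger. We then take $c$ small and $d$ large, so that this surplus is at most $d/4$ and $q\ge m/(2\cdot10^4\log d)$.

In this subsection, $k$ is the least width with $R_k\ge n+p$. Then $k\le d/2$ and $kd\le R_k\le3N$.

A *frame* is a matrix with orthonormal columns. For a $d\times k$ frame $Q$, let
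$$E_Q=\{(a,b)\in\mathbb R^{d\times k}\times\mathbb R^{k\times d}:\ bQ=0\},$$
with the Frobenius norm. It has dimension $R_k$. For any $d\times k$ frame $P$, the map $(a,b)\mapsto aQ^\top+Pb$ is an isometry on $E_Q$.

**Proposition 3.** *With probability at least $1-e^{-N}$, we have $\|\mathcal X\|\le2d^2$ and the following holds. For all $d\times k$ frames $P,Q$, all $\Omega\in\mathbb R^{k\times k}$ with $\|\Omega\|=1$, and all unit $\rho\in\mathbb R^n$, there is a unit vector $(a,b)\in E_Q$ with*
$$\mathcal X(aQ^\top+Pb)=0,\qquad\langle\rho,\mathcal X(a\Omega b)\rangle\le-d^{-9}.$$

We will use that a standard Gaussian array with at most $d^4$ entries has Frobenius norm at most $2d^2$, except with probability $e^{-d^4/2}$.

**Step 1: Estimate at a fixed point $z=(P,Q,\Omega,\rho)$.**

On $E_Q$, define
$$J(a,b)=\mathcal X(aQ^\top+Pb),\qquad \varphi(a,b)=\langle G,a\Omega b\rangle,\qquad G=\mathcal X^*\rho .$$
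Let $J'$ be $J$ followed by the projection onto $\rho^\perp$. Call $z$ *good* if:

- **(G1)** fewer than $q$ of the $n-1$ singular values of $J'$ are at most $d^{-2}$;
- **(G2)** $\ker J'$ contains a subspace of dimension $q+1$ on which $\varphi(v)\le-d^{-8}\|v\|^2/16$.

We show that $z$ is good except with probability $e^{-c_1m^2}$, where $c_1>0$ is absolute.

The matrix $G$ is standard Gaussian, and $J'$ is an independent standard Gaussian matrix of size $(n-1)\times R_k$. By Lemma 1, (G1) fails with probability at most $d^{-qm}\le e^{-m^2/(2\cdot10^4)}$.

The kernel of $J'$ is a uniformly distributed subspace of dimension greater than $p$, independent of $G$. For (G2), it therefore suffices to find the required subspace in the range of a standard Gaussian $R_k\times p$ matrix $\Gamma$ independent of $G$.

Take singular value decompositions
$$G(I-QQ^\top)=\sum_{i\le d-k}\gamma_iu_iv_i^\top,\qquad\Omega=\sum_{l\le k}\omega_ls_lt_l^\top,\qquad\omega_1=1 .$$
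Then
$$\varphi(a,b)=\sum_{i,l}\gamma_i\omega_l\,(u_i^\top as_l)(t_l^\top bv_i),$$
and the linear functionals in parentheses are orthonormal on $E_Q$. Consequently,
$$\varphi(\Gamma x)=(DYx)^\top Y'x,\qquad D=\operatorname{diag}(\gamma_i\omega_l).$$
Given $G$, the matrices $Y$ and $Y'$ are independent and standard Gaussian, with $p$ columns each.

The $\gamma_i$ are the singular values of a standard Gaussian $(d-k)\times d$ matrix, and $d-k\ge2p$. By Lemma 1, at least $p$ diagonal entries of $D$ exceed $d^{-2}$, except with probability $d^{2p-p^2}$. Apply Lemma 1 to $p$ corresponding rows of $Y$. Except with further probability $d^{2m-m^2}$, there is a $p\times m$ frame $F$, determined by $(G,Y)$, such that $D_1=d^4DYF$ satisfies $D_1^\top D_1\succeq I$. Put
$$H=D_1^\top(Y'F)+(Y'F)^\top D_1,\qquad\text{so that}\qquad\varphi(\Gamma Fx)=\tfrac12d^{-4}x^\top Hx .$$
Except with probability $2e^{-d^4/2}$, we have $\|G\|_F,\|\Gamma\|_F\le2d^2$, and hence $\|H\|\le16d^{10}$.

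Suppose these bounds hold and $H$ has at most $q$ eigenvalues below $-\frac12$. Then $H\succeq-\frac12I$ on the orthogonal complement of some $m\times q$ frame $V$. The set of such frames has a $\delta$-net with $\delta=d^{-10}/64$ and at most $d^{11mq}$ elements. Let $V_0$ be a net point within $\delta$ of $V$. A unit vector $x\perp V_0$ is within $\delta$ of its projection onto $V^\perp$, so
$$x^\top Hx\ge-\tfrac12-2\delta\|H\|\ge-1 .$$
Condition on $(G,Y)$ and apply Lemma 2 on $V_0^\perp$ for each net point. This shows that the supposed event has probability at most
$$d^{11mq}e^{-(m-q)^2/128}\le e^{-m^2/200}.$$

Otherwise $H$ has $q+1$ eigenvalues below $-\frac12$. For $x$ in the span of their eigenvectors,
$$\varphi(\Gamma Fx)\le-\tfrac14d^{-4}\|x\|^2\le-\tfrac1{16}d^{-8}\|\Gamma Fx\|^2 .$$
Since $\Gamma F$ is almost surely injective, this proves (G2).

**Step 2: Estimate at all points.**

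The points $z$ lie in a Euclidean ball of radius $d$ and dimension $2dk+k^2+n\le10N$. For $\epsilon=d^{-16}$, they have an $\epsilon$-net with at most $d^{180N}$ elements. Fix $C_0$ so that $c_1C_0^2\ge182$. With probability at least $1-e^{-N}$, all net points are good and $\|\mathcal X\|\le2d^2$.

The kernel of $J$ is not continuous in $z$. We pass from the net to all points by using the $q+1$ dimensions in (G2).

Given $z$, take a net point $z_0=(P_0,Q_0,\Omega_0,\rho_0)$ within $\epsilon$, with associated $J_0,J_0',\varphi_0$. Define
$$\iota:E_{Q_0}\to E_Q,\qquad\iota(a,b)=(a,\ b(I-QQ^\top)).$$
Since $bQ_0=0$, we have $\|\iota v-v\|\le\epsilon\|v\|$. It follows that $\|J\iota-J_0\|\le6d^2\epsilon$.

Let $\mathcal L\subset\rho_0^\perp$ and $\mathcal E\subset E_{Q_0}$ be spanned by the left and right singular vectors of $J_0'$ whose singular values exceed $d^{-2}$. By (G1), $\mathcal L$ has codimension at most $q$ in $\mathbb R^n$. Let $\Pi$ be the projection onto $\mathcal L$. The map $\Pi J_0:\mathcal E\to\mathcal L$ has an inverse of norm at most $d^2$. Hence $\Pi J\iota:\mathcal E\to\mathcal L$ has an inverse of norm at most $2d^2$.

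Let $\mathcal N$ be the subspace from (G2). For $v\in\mathcal N$ we have $\Pi J_0v=0$. There is therefore a vector $w(v)\in\mathcal E$, linear in $v$, with
$$\Pi J\iota(v+w(v))=0,\qquad\|w(v)\|\le12d^4\epsilon\|v\| .$$
The linear map $v\mapsto J\iota(v+w(v))$ sends a space of dimension $q+1$ into $\mathcal L^\perp$, which has dimension at most $q$. So it vanishes at some unit vector $v$.

Put $(a,b)=\iota(v+w(v))$. This vector lies in $\ker J$ and is within $14d^4\epsilon$ of $v$. The expression $\langle\rho,\mathcal X(a\Omega b)\rangle$ is linear in each of $\rho,a,\Omega,b$. Changing these one at a time gives
$$\langle\rho,\mathcal X(a\Omega b)\rangle\le\varphi_0(v)+896\,d^6\epsilon\le-d^{-8}/32 .$$
Normalizing $(a,b)$ proves Proposition 3. ∎

## Appendix B. Estimate of the fitting threshold and the implicit bias

### B.1 Rank-deficient factors and convergence of the flow

The following observation is standard; see [10].

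**Lemma 3.** *Suppose the $X_i$ are linearly independent and (1) is positive semidefinite. If $A$ or $B$ has rank less than the width, then $\nabla\ell=0$.*

*Proof.* Let $Au=0$ with $\|u\|=1$, and take $\dot A=xu^\top$ and $\dot B=uz^\top$. Then $h$ does not depend on $z$, and the second term of (1) is $2x^\top Gz$. Since $z$ is arbitrary, $x^\top G=0$ for every $x$. Thus $G=0$, and so $\nabla\ell=0$. The case of $B$ is symmetric. ∎

The loss need not be coercive, so we must also exclude escape to infinity.

**Lemma 4.** *For almost all inputs, the following holds at every width and for every $y$. Every gradient flow trajectory converges. If the width is benign for $y$, the limit has zero loss for almost every initialization.*

*Proof.* We first show that, for almost all inputs, no $W\ne0$ and $\rho\ne0$ satisfy
$$\mathcal X(W)=0,\qquad(\mathcal X^*\rho)^\top W=0,\qquad W(\mathcal X^*\rho)^\top=0. \tag{3}$$
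Fix $W$ of rank $j$, and rotate the sample indices so that $\rho$ is the first coordinate vector. Then (3) says that $X_1$ is orthogonal to the tangent space of the rank-$j$ manifold at $W$, and that the other $X_i$ are orthogonal to $W$. These are $R_j+n-1$ independent linear conditions on the inputs. Normalized pairs $(W,\rho)$ form a manifold of dimension $R_j+n-2$. So the inputs that admit a solution form a null set.

The flow conserves $A^\top A-BB^\top$ and decreases $L_y$. We claim that along each trajectory there is $\eta>0$ such that $\|\nabla L_y\|\ge\eta\sqrt{L_y}$ outside some ball.

If not, take points $\theta$ of the trajectory that tend to infinity and satisfy $\|\nabla L_y\|/\sqrt{L_y}\to0$. Along a subsequence, $\theta/\|\theta\|\to(\hat A,\hat B)$ and the normalized residual tends to a unit vector $\rho$. Conservation gives $\hat A^\top\hat A=\hat B\hat B^\top$, so $W=\hat A\hat B\ne0$. The residual is bounded, so $\mathcal X(W)=0$. The gradient condition gives $(\mathcal X^*\rho)\hat B^\top=0$ and $\hat A^\top\mathcal X^*\rho=0$. This is a solution of (3), a contradiction.

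Outside the ball we therefore have $-\frac{d}{dt}\sqrt{L_y}\ge\frac\eta2\|\dot\theta\|$. The part of the trajectory outside the ball has finite length, so the trajectory is bounded. By Łojasiewicz's theorem, a bounded gradient trajectory of an analytic function converges to a critical point (see [15]).

Finally, for a $C^1$ map with everywhere invertible derivative, the points that converge to unstable fixed points form a null set [16]. Apply this to the time-one map of the flow. Almost every trajectory then converges to a critical point with positive semidefinite Hessian. ∎

### B.2 Proof of Theorem 1

Let $k_0$ be the width used in Proposition 3. Every width satisfying (2) is at least $k_0$. We work on the event of that proposition, together with the almost sure events of Lemmas 3 and 4.

**Step 1: The landscape and the flow.** Suppose (1) is positive semidefinite and $\nabla\ell\ne0$. By Lemma 3, both factors have full rank. Write the first $k_0$ columns of $A$ as $PS$, and the first $k_0$ rows of $B$ as $S'Q^\top$, where $P,Q$ are frames and $S,S'$ are invertible. Apply Proposition 3 with
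$$\Omega=\frac{(SS')^{-1}}{\|(SS')^{-1}\|},\qquad\rho=\frac{\nabla\ell}{\|\nabla\ell\|}.$$
Perturb only these columns and rows, by $\dot A=aS'^{-1}$ and $\dot B=S^{-1}b$. Then $\dot AB+A\dot B=aQ^\top+Pb$, so $h=0$. Also, $\dot A\dot B$ is a positive multiple of $a\Omega b$. Hence (1) is negative, a contradiction. This proves part 1, and Lemma 4 gives part 2.

**Step 2: The iteration.** Start from $W=0$. Let $e=\mathcal X(W)-y\ne0$ be the current residual, and put $\rho=e/\|e\|$.

If $W=P\Sigma Q^\top$ has rank $k_0$, put $\Omega=\Sigma^{-1}/\|\Sigma^{-1}\|$. Let $(a,b)$ be a unit vector minimizing $\varphi$ on $\ker J$, and put $M=a\Omega b$. The matrix
$$(P\Sigma+ta)\Sigma^{-1}(\Sigma Q^\top+tb)=W+t(aQ^\top+Pb)+t^2\|\Sigma^{-1}\|M$$
has rank at most $k_0$ and residual $e+t^2\|\Sigma^{-1}\|\mathcal X(M)$.

If $\operatorname{rank}W<k_0$, put $M=-uv^\top$, where $(u,v)$ is a top singular pair of $\mathcal X^*\rho$, and move to $W+sM$. Proposition 3 gives $\|\mathcal X^*\rho\|\ge d^{-9}$, because $a\Omega b$ has nuclear norm at most one.

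In both cases we can reach the residual $e+s\mathcal X(M)$ for any $s\ge0$, where $\langle\rho,\mathcal X(M)\rangle\le-d^{-9}$ and $\|\mathcal X(M)\|\le2d^2$. The best $s$ multiplies $\|e\|^2$ by at most $1-d^{-22}/4$. This proves part 3. ∎

### B.3 Proof of Proposition 2

Part 1 holds because the image under $\mathcal X$ of the matrices of rank at most $k$ has dimension at most $R_k<n$.

For part 2, note that $n>R_k-k\ge kd$. Fix a $d\times k$ frame $Q$. Choose a unit vector $\rho$, depending only on $(X_iQ)_i$, such that $G=\mathcal X^*\rho$ satisfies $GQ=0$. The restriction of $G$ to $Q^\perp$ is standard Gaussian. So $\ker G^\top$ almost surely has dimension $k$; let $P$ be a frame spanning it. The map $J(a,b)=\mathcal X(aQ^\top+Pb)$ on $E_Q$ then takes values in $\rho^\perp$.

Condition on $(X_iQ)_i$ and $G$. The $a$-block of $J$ is fixed and almost surely injective, while the $b$-block is standard Gaussian. In a suitable basis of $\rho^\perp$,
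$$J=\begin{pmatrix}I&M_1\\0&M_2\end{pmatrix},$$
where $(M_1,M_2)$ has a density. Therefore $K=\ker J=\{(-M_1b,b):M_2b=0\}$ has dimension $j=R_k-n+1\in[1,k]$, and its law has a density on the Grassmannian.

Consider the linear map sending $\Omega$ to the quadratic form $\langle G,a\Omega b\rangle$ on $K$. Choose $u$ and $v\perp Q$ with $u^\top Gv=1$. On the particular subspace $\{(ux^\top,xv^\top):x\in\mathbb R^j\subset\mathbb R^k\}$, the form is $x^\top\Omega x$, so the map is onto there. Failure of surjectivity is an algebraic condition on the subspace, so the map is onto for almost every $K$. We may thus choose an invertible $\Omega$ for which the form is positive definite on $K$.

Put $W=P\Omega^{-1}Q^\top$ and $y=\mathcal X(W)-t\rho$, with $t>0$. The map
$$(a,b)\mapsto(P\Omega^{-1}+a)\,\Omega\,(\Omega^{-1}Q^\top+b)=W+aQ^\top+Pb+a\Omega b$$
on $E_Q$ is a local chart of the rank-$k$ manifold. In this chart the loss is
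$$\tfrac12t^2+\tfrac12\|J(a,b)\|^2+t\langle G,a\Omega b\rangle+O(\|(a,b)\|^3).$$
The quadratic part is positive definite for small $t$. Every width-$k$ factorization of $W$ is then a local minimum with loss $t^2/2$. ∎

### B.4 Proof of Theorem 2 and Corollary 1

**Step 1: Labels with a low-rank interpolant.** By [17], there is an absolute $c>0$ such that, with probability at least $1-Ce^{-cn}$,
$$\tfrac34n\|M\|_F^2\le\|\mathcal X(M)\|^2\le\tfrac54n\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le2cn/d. \tag{4}$$
We need (4) only when $n\ge d/c$. After adjusting the constants, its failure probability is then at most $Ce^{-c(n+d)}$.

Let $k=r(y)\le cn/d$, and let $W^*$ be an interpolant of rank $k$. It is unique by (4). We show that width $k$ is benign for $y$, following [10].

Take a critical point with positive semidefinite Hessian. By Lemma 3, we may assume that $W=AB=P\Sigma Q^\top$ has rank $k$. After a linear change of parameters, $A=P\Sigma^{1/2}$ and $B=\Sigma^{1/2}Q^\top$. Criticality gives $P^\top G=0$ and $GQ=0$.

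If $G\ne0$, let $(u,v)$ be a top singular pair of $G$, and let $e_k$ be the last coordinate vector. Inserting $\dot A=ue_k^\top$ and $\dot B=-e_kv^\top$ in (1) gives $\|G\|\le\beta\sigma_k(W)$, where $\beta=5n/4$. So $W$ is a best rank-$k$ approximation of $W-G/\beta$. Comparing it with $W^*$ yields
$$\|W-W^*\|_F^2\ge\frac2\beta\langle G,W-W^*\rangle=\frac2\beta\|\mathcal X(W-W^*)\|^2\ge\frac65\|W-W^*\|_F^2 .$$
Hence $W=W^*$.

**Step 2: Rank-incremental training.** By Lemma 4, training almost surely stops no later than the first width that is benign for $y$.

The least width satisfying (2) is at most $r_n+1$, and its model rank is at most $n+d/4+2d$. This proves part 1. Step 1 proves part 2.

If $r(y)>cn/d$, then $r_n+1\le n/d+2\le(1/c+2)\,r(y)$. Moreover, $r(y)\ge r_n$ for almost every $y$, by the dimension count in Proposition 2. Together with part 2, this proves part 3.

**Step 3: Two-scale initialization.** At $\varepsilon=0$, the extra columns and rows stay zero. The width $k$ is benign for $y$, so for almost every $(A_0,B_0)$ the flow converges to a zero-loss point $\theta_\infty$ whose product has rank at most $k$.

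On a ball around $\theta_\infty$ in the full parameter space, Łojasiewicz's inequality gives $\|\nabla L_y\|\ge\eta L_y^{1-\gamma}$ for some $\eta>0$ and $\gamma\in(0,1)$. While a trajectory remains in this ball, its length is at most $L_y^\gamma/(\eta\gamma)$, with $L_y$ evaluated at its starting point. A trajectory that starts close enough to $\theta_\infty$ therefore stays arbitrarily close to it and converges to zero loss. By continuous dependence on the initial point, the trajectory with small $\varepsilon$ enters any prescribed neighborhood of $\theta_\infty$. This proves Corollary 1. ∎
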